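# The information gain inequality after dimension reduction: a converse and two dichotomies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuchs' dimension reduction $\psi$ maps the copula $A$ of $(\mathbf X,Y)$ to the copula of $Y$ and a conditionally independent copy $Y'$. Spearman's footrule and Spearman's rho of $\psi(A)$ never decrease when covariates are added. We determine how far this information gain inequality extends. A continuous functional of $\psi(A)$ satisfies it if and only if the functional is increasing in the positive semidefinite order on the range of $\psi$. Two classical families then show an all-or-nothing behaviour. The Rényi information of order $\alpha\in(0,\infty)$ between $Y$ and $Y'$ satisfies the inequality exactly for $\alpha\in\{2,3,\dots\}$. For every other order, including mutual information, its values on the nonempty subsets of $d$ possibly dependent covariates can be any positive numbers. The Schweizer–Wolff $L^p$-distance of $\psi(A)$ from independence satisfies the inequality exactly for even or infinite $p$. For every other $p$, its values can be any positive numbers up to a common factor. For $1\le p<2$ a weakened inequality holds, with optimal exponent $5p/(4p+2)$. We also characterize the $f$-divergences that satisfy the inequality.

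*Keywords:* Copulas, Directed dependence, Information gain inequality, Markov product, Mutual information, Schweizer–Wolff measure.

*2020 MSC:* Primary 62H20; Secondary 62H05.

## 1. Introduction

A measure of how well a response $Y$ can be predicted from covariates $\mathbf X=(X_1,\dots,X_d)$ should not decrease when more covariates are observed. This requirement, the *information gain inequality*, underlies the use of such measures in feature selection. A prominent example is the coefficient $T$ of Azadkia and Chatterjee [1], which builds on [4, 5].

Fuchs [9] showed that $T$ depends only on a bivariate copula. Let $(\mathbf X,Y)$ have continuous marginals and copula $A$, let $(\mathbf U,V)\sim A$, and put
$$
\psi(A)(s,t):=E\big(P(V\le s\mid \mathbf U)\,P(V\le t\mid \mathbf U)\big).
$$
This is the copula of $(Y,Y')$, where $Y$ and $Y'$ are conditionally i.i.d. given $\mathbf X$. Its Spearman's footrule is $T$, its Spearman's rho is a rank-based coefficient of determination $R^2$, and its Gini's gamma is a measure $Q$ that detects reflection invariance.

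Adding covariates increases $\psi(A)$ on the diagonal, but not necessarily elsewhere [9, Theorem 2 and Example 3]. It is also suggested in [9] that any measure of concordance or dependence could be evaluated at $\psi(A)$. We ask which of them keep the information gain inequality, and how badly the others can fail.

Let $\mathcal P_d$ be the family of nonempty subsets of $\{1,\dots,d\}$. For $L\in\mathcal P_d$, let $\psi_L(A)$ be the copula obtained by conditioning on $(U_i)_{i\in L}$ only. For a functional $\kappa$ of bivariate copulas, we call
$$
\mathcal P_d\ni L\mapsto\kappa(\psi_L(A))
$$
the *$\kappa$-profile* of $A$. We say that $\kappa$ has the *information gain property* (IG) if all its profiles, for all $d$, are increasing under inclusion. Monotonicity is always meant in the weak sense. Our main results are the following.

1. A continuous $\kappa$ has IG if and only if it is increasing in the positive semidefinite order on the range of $\psi$ (Corollary 1).
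2. The distance $\|C-\Pi\|_p$ from the independence copula $\Pi$ has IG exactly for $p\in\{2,4,\dots\}\cup\{\infty\}$. For every other $p\ge1$, each positive set function is a multiple of a profile (Theorem 4). For $1\le p<2$ we find the optimal exponent in a weakened inequality (Theorem 5).
3. An $f$-divergence from independence has IG exactly if $f$ is a power series in $x-1$ with nonnegative coefficients from degree two on (Theorem 6). For the Rényi information of finite order $\alpha\notin\{2,3,\dots\}$, every positive set function is itself a profile (Theorem 7).

Thus Hoeffding's $\Phi^2$ and the $\chi^2$-divergence are compatible with the dimension reduction. Schweizer and Wolff's $\sigma$ and mutual information can instead rank the subsets of covariates in any order.

The inequality has been verified before for particular functionals of the law of $(Y,Y')$. Examples are $T$ and $R^2$ [9], kernel-based measures [14], and the coefficient of separation, which corresponds to Kendall's tau [10]. Further functionals of this law are studied in [16]. Drnovšek, Kokol Bukovšek and Stopar [6] use positive semidefiniteness to bound the diagonal of a single copula $\psi(A)$. We are not aware of an earlier converse to the inequality, or of a classification within the families above.

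Several tools are borrowed. We use the theorem of Schoenberg and Rudin on entrywise functions of positive semidefinite matrices [17, 19]; see [8, 13] for entrywise powers and monotonicity. The role of even exponents, and the amplification of a small violation by products, are familiar from the Hardy–Littlewood majorant problem [2, 11, 12]. Information is distributed among the covariates by additive secret sharing [3].

Section 2 gives the strongest form of the information gain inequality and its converse. Section 3 treats measures of concordance, distances from independence, and divergences. Proofs are collected in the Appendix.

We write $\mathbb I=[0,1]$, $\lambda^2$ for Lebesgue measure on $\mathbb I^2$, and $\mathcal C^k$ for the set of $k$-dimensional copulas. Further, $\mu_C$ is the measure of a copula $C$, $M$ is the comonotonicity copula, $d_\infty$ is the uniform distance, and $\psi_1:=\psi_{\{1\}}$. For a uniform $V$ and a random element $Z$ of a standard Borel space, put
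$$
\Psi(V\mid Z)(s,t):=E\big(P(V\le s\mid Z)\,P(V\le t\mid Z)\big).
$$
By Lemma 1 in the Appendix, such covariates can be replaced by uniform real ones without changing these copulas. In particular, the copulas $\Psi(V\mid Z)$ form the range $\mathcal R:=\psi(\mathcal C^2)$.

A *cell model* of resolution $N$ consists of independent $Z_1,Z_2$ and a random vector $\mathbf w=\mathbf w(Z_1,Z_2)\in[0,\infty)^N$ with $\sum_iw_i=N$ and $E\mathbf w=\mathbf 1$. Given $(Z_1,Z_2)$, the response $V$ has density $w_i$ on the cell $((i-1)/N,i/N]$. Then $V$ is uniform, and we obtain a copula $A\in\mathcal C^3$ with independent covariates. The copulas $\psi(A)$ and $\psi_1(A)$ are checkerboard copulas with respective density matrices
$$
c=E(\mathbf w\mathbf w^\top),\qquad \bar c=E(\bar{\mathbf w}\bar{\mathbf w}^\top),\qquad\text{where }\bar{\mathbf w}:=E(\mathbf w\mid Z_1).
$$

## 2. One order behind the information gain inequality

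For exchangeable bivariate copulas, write $C\preceq C'$ if $C'-C$ is a positive semidefinite kernel. This means that all matrices $\big((C'-C)(t_i,t_j)\big)_{i,j\le n}$ are positive semidefinite. The case $n=1$ is the comparison of diagonals in [9, Theorem 2].

Part (i) below is the law of total covariance. Part (ii) shows that adding covariates generates the whole order, up to approximation.

**Theorem 1.**

(i) *For $A\in\mathcal C^{d+1}$ and $L\subseteq L'$ in $\mathcal P_d$,*
$$\Pi\preceq\psi_L(A)\preceq\psi_{L'}(A)\preceq M.$$

(ii) *Let $C\preceq C'$ belong to $\mathcal R$, and let $\varepsilon>0$. There are $C_0,\dots,C_m\in\mathcal R$ with $d_\infty(C_0,C)\le\varepsilon$ and $d_\infty(C_m,C')\le\varepsilon$, and copulas $A_0,\dots,A_{m-1}\in\mathcal C^3$ with independent covariates, such that*
$$\psi_1(A_k)=C_k,\qquad\psi(A_k)=C_{k+1},\qquad 0\le k<m.$$

Evaluating a functional along the chain and letting $\varepsilon\to0$ gives the following characterization.

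**Corollary 1.** *A $d_\infty$-continuous functional $\kappa:\mathcal R\to\mathbb R$ has IG if and only if $\kappa(C)\le\kappa(C')$ for all $C\preceq C'$ in $\mathcal R$.*

**Remark 1.**

1. The approximation in Theorem 1(ii) is needed. Let the conditional density of $V$ on the three thirds of $\mathbb I$ be $(2,1,0)$ or $(0,1,2)$, with equal probability, and let $C\in\mathcal R$ be the resulting copula. The Cauchy–Schwarz inequality gives $C\preceq C':=\frac23M+\frac13\Pi\in\mathcal R$. The rectangle $[0,\frac13]\times(\frac23,1]$ is null for $C$ but not for $C'$. A null rectangle of $\psi_1(A)$ is also null for $\psi(A)$, so no chain leads exactly from $C$ to $C'$.

2. Off the diagonal one always has $\psi_L(A)-\psi_{L'}(A)\le\frac1{16}$ for $L\subseteq L'$; see the proof of Theorem 1(i). The violation in [9, Example 3] is therefore the largest possible.

Every increasing set function can occur, in the following strong sense.

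**Theorem 2.** *Let $C\in\mathcal R$, and let $F:\mathcal P_d\to\mathbb I$ be increasing. There is $A\in\mathcal C^{d+1}$ with*
$$\psi_L(A)=F(L)\,C+(1-F(L))\,\Pi\qquad\text{for all }L\in\mathcal P_d.$$

For $C=M$, each of $T$, $R^2$ and $Q$ takes the value $F(L)$ on the subset $L$. Hence no further inequality relates the values of one of these measures on different subsets.

## 3. Applications

### 3.1. Measures of concordance

For a finite Borel measure $\nu$ on $\mathbb I^2$, put
$$\kappa_\nu(C):=\int_{\mathbb I^2}(C-\Pi)\,\mathrm d\nu .$$
If $\nu$ is invariant under the symmetries of the square and $\kappa_\nu(M)=1$, then $\kappa_\nu$ is a measure of concordance; see [7].

**Theorem 3.** *The following statements are equivalent:*

(a) *$\kappa_\nu$ has IG;*

(b) *$\kappa_\nu\ge0$ on $\mathcal R$;*

(c) *$\int g(s)g(t)\,\mathrm d\nu(s,t)\ge0$ for every Lipschitz function $g$ with $g(0)=g(1)=0$.*

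For Spearman's footrule, Spearman's rho, Gini's gamma and Blomqvist's beta, the integral in (c) equals, respectively,
$$6\int g^2,\qquad 12\Big(\int g\Big)^2,\qquad 2\int\big(g(t)+g(1-t)\big)^2\,\mathrm dt,\qquad 4g(\tfrac12)^2 .$$
So all four have IG. The axioms of concordance alone give no such guarantee: one more covariate can move the value from almost $1$ to almost $-1$.

**Example 1.** Let $0<r<\frac12$ and $s=r^2$. Let $\nu$ put mass $1/(2s)$ on each of the points $(s,\frac12)$, $(1-s,\frac12)$, $(\frac12,s)$ and $(\frac12,1-s)$. Then $\kappa_\nu$ is a measure of concordance. With $h_t:=\mathbf 1_{(1-t,1]}-\mathbf 1_{[0,t]}$,
$$\kappa_\nu(\Psi(V\mid Z))=\frac1{2s}\,E\big(h_s(V)\,E(h_{1/2}(V)\mid Z)\big).$$
Let $Z_1$ be the indicator of $V\in[0,s]\cup(r,\frac12]\cup(1-r,1-s]$, and let $Z_2$ be the indicator of $V\in(r,1-r]$. These covariates are independent. By symmetry, the displayed quantity is minus the mean of $h_{1/2}$ over the level set of $Z$ containing $[0,s]$. Hence
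$$\kappa_\nu(\psi_1(A))=1-4r(1-r),\qquad\kappa_\nu(\psi(A))=-1+2r .$$

### 3.2. Distances from independence

For $p\in[1,\infty]$, put $\Delta_p(C):=\|C-\Pi\|_{L^p(\lambda^2)}$. Up to normalization, these are the measures of Schweizer and Wolff [20]. The case $p=1$ is their $\sigma$, and $p=2$ is the square root of Hoeffding's $\Phi^2$.

**Theorem 4.**

(i) *If $p$ is an even integer or $p=\infty$, then $\Delta_p$ has IG. Its profiles are exactly the increasing functions $\mathcal P_d\to[0,\Delta_p(M)]$. For even $p$ and $\Pi\preceq C\preceq C'$,*
$$\Delta_p(C')^p\ge\Delta_p(C)^p+\|C'-C\|_p^p.\tag{1}$$

(ii) *For every other $p\ge1$, every $d$ and every $F:\mathcal P_d\to(0,\infty)$, there are $A\in\mathcal C^{d+1}$ and $a>0$ with*
$$\Delta_p(\psi_L(A))=a\,F(L)\qquad\text{for all }L\in\mathcal P_d.$$

**Remark 2.** Let $p$ be even. By (1) and [9, Theorems 1 and 3], the ratio $\Delta_p(\psi(A))/\Delta_p(M)$ equals $0$ exactly under independence and $1$ exactly under complete dependence. Additional covariates leave it unchanged exactly if they are conditionally independent of $Y$ given the earlier ones. So it shares these properties with $T$.

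The proof of (ii) uses *tent models*. Let $Z_1,Z_2$ be independent, and let $\mathbf W=\mathbf W(Z_1,Z_2)\in[-1,1]^n$ be centred. Let $\tau_i(v)$ be the distance from $v$ to the complement of $((i-1)/n,i/n)$, and set
$$P(V\le v\mid Z_1,Z_2)=v+\sum_{i=1}^nW_i\,\tau_i(v).\tag{2}$$
This is a distribution function, and $V$ is uniform. Put $\bar{\mathbf W}=E(\mathbf W\mid Z_1)$, $B=E(\mathbf W\mathbf W^\top)$ and $\bar B=E(\bar{\mathbf W}\bar{\mathbf W}^\top)$. Write $|B|_p=(\sum_{i,j}|B_{ij}|^p)^{1/p}$. Since $\psi(A)-\Pi=\sum_{i,j} B_{ij}\,\tau_i\otimes\tau_j$ and the tents do not overlap,
$$\Delta_p(\psi(A))=\gamma_p\,n^{-2-2/p}\,|B|_p,\qquad\Delta_p(\psi_1(A))=\gamma_p\,n^{-2-2/p}\,|\bar B|_p,\tag{3}$$
where $\gamma_p>0$ depends only on $p$.

**Example 2.** Let $H$ be a $4\times4$ Hadamard matrix whose first row is $\mathbf 1^\top$. For $n=4^k$ put
$$O=\big(I_4-\tfrac12\mathbf 1\mathbf 1^\top\big)^{\otimes k}.$$
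This matrix is symmetric and orthogonal, with entries $\pm n^{-1/2}$. Every row of $H^{\otimes k}$ is an eigenvector of $O$ with eigenvalue $\pm1$.

Let $Z_1$ be uniform on these rows and their negatives. According to a fair coin $Z_2$, let $\mathbf W=Z_1$ or $\mathbf W=OZ_1$. Then $\mathbf W\in\{-1,1\}^n$ and $B=I_n$, while $\bar B$ is the projection $(I_n+O)/2$. Therefore
$$|B|_p=n^{1/p},\qquad|\bar B|_p\ge\frac{(n(n-1))^{1/p}}{2\sqrt n}\ge\tfrac14\,n^{2/p-1/2}.$$
By (3),
$$\Delta_p(\psi(A))=\gamma_p\,n^{-2-1/p},\qquad\Delta_p(\psi_1(A))\ge\tfrac14\gamma_p\,n^{-5/2}.\tag{4}$$

For $p<2$ this example is extremal up to a constant.

**Theorem 5.** *Let $1\le p<2$. For all $A\in\mathcal C^{d+1}$ and $L\subseteq L'$ in $\mathcal P_d$,*
$$\Delta_p(\psi_L(A))\le3\,\Delta_p(\psi_{L'}(A))^{5p/(4p+2)}.$$
*No larger exponent is valid with any constant, even for two independent covariates.*

For Schweizer and Wolff's $\sigma$, the optimal exponent is thus $5/6$. We do not determine the optimal exponent for $p>2$ that is not an even integer.

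### 3.3. Divergences and mutual information

Let $\mu_C=c\,\lambda^2+\mu_C^{\rm s}$ be the Lebesgue decomposition of $\mu_C$. For a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, put
$$D_f(C):=\int_{\mathbb I^2}f(c)\,\mathrm d\lambda^2+\mu_C^{\rm s}(\mathbb I^2)\lim_{x\to\infty}\frac{f(x)}x,$$
where $f(0):=f(0+)$ and $0\cdot\infty:=0$.

Applied directly to $(\mathbf X,Y)$, every $f$-divergence between the joint law and the product of the laws of $\mathbf X$ and $Y$ satisfies the information gain inequality, by data processing. After the dimension reduction, few do.

**Theorem 6.** *The functional $D_f$ has IG if and only if*
$$f(x)=\sum_{k\ge1}a_k(x-1)^k\quad\text{for all }x>0,\qquad\text{with }a_k\ge0\text{ for }k\ge2.\tag{5}$$
*If (5) fails, then $D_f(\psi_1(A))>D_f(\psi(A))$ for some cell model.*

For $\alpha\in(0,\infty)$, the Rényi information is
$$I_\alpha(C):=\frac1{\alpha-1}\log\int c^\alpha\,\mathrm d\lambda^2\quad(\alpha\ne1),\qquad I_1(C):=\int c\log c\,\mathrm d\lambda^2 .$$
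It is set to $\infty$ if $\alpha\ge1$ and $\mu^{\rm s}_C\neq0$. In particular, $I_1(\psi(A))$ is the mutual information of $Y$ and $Y'$.

**Theorem 7.**

(i) *If $\alpha\in\{2,3,\dots\}$, then $I_\alpha$ has IG. Its finite-valued profiles are exactly the increasing functions $\mathcal P_d\to[0,\infty)$.*

(ii) *For every other $\alpha\in(0,\infty)$ and every $\varepsilon>0$, there is a cell model with*
$$I_\alpha(\psi(A))\le\varepsilon,\qquad I_\alpha(\psi_1(A))\ge1/\varepsilon .$$

(iii) *For $\alpha$ as in (ii) and every $d$, every function $F:\mathcal P_d\to(0,\infty)$ is an $I_\alpha$-profile.*

The covariates in (ii) are independent. Those constructed for (iii), and for Theorems 2 and 4(ii), are in general dependent. For $\alpha<2$, part (ii) comes from the following example.

**Example 3.** Identify $N=4^m-1$ cells with the nonzero vectors of $\mathbb F_2^{2m}$, equipped with the standard bilinear form. Let $Z_1=G$ be a uniformly random subspace of dimension $m$. According to a fair coin $Z_2$, choose the cell of $V$ uniformly from $G\setminus\{0\}$ or from $G^\perp\setminus\{0\}$.

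*Both covariates observed.* The two copies of the response lie in one uniformly random subspace of dimension $m$. Their cells coincide with probability $1/(2^m-1)$. Otherwise they form a uniformly random pair of distinct nonzero vectors, because the general linear group acts transitively on such pairs. Hence $c_{ii}=2^m+1$ and $c_{ij}\le1$ for $i\ne j$. So $\psi(A)$ is within $1/(2^m-1)$ of $\Pi$ in total variation, and
$$\int c^\beta\,\mathrm d\lambda^2\le1+\frac{(2^m+1)^{\beta-1}}{2^m-1}\longrightarrow1\qquad(1<\beta<2).\tag{6}$$

*Only $Z_1$ observed.* The two copies now use independent coins. If the coins agree, the pair has the law just described. If they differ, the two vectors are orthogonal. As $m\to\infty$, the probability of orthogonality therefore tends to $3/4$ under $\psi_1(A)$, while it tends to $1/2$ under $\Pi$.

## Appendix A. Proofs

We abbreviate "positive semidefinite" by psd and use the following known results.

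- **Schur's product theorem.** Entrywise products of psd matrices are psd. The same holds for pointwise products of psd kernels.
- **The Schoenberg–Rudin theorem** [17, 19]. Let $\varphi:\mathbb R\to\mathbb R$ be such that $(\varphi(\Gamma_{ij}))$ is psd for every real psd matrix $\Gamma$ of every size. Then $\varphi$ is an everywhere convergent power series with nonnegative coefficients. Continuity is not assumed. This version follows from the one on $(-1,1)$ by rescaling.
- **Properties of divergences** [15, 21]. The value $D_f(C)$ is the limit of the values of $D_f$ at the checkerboard approximations of $C$ with resolution $2^n$. The Rényi information is increasing in $\alpha$ and additive for product measures.

**Lemma 1.** *Let $V$ be uniform, and let $Z_1,\dots,Z_d$ take values in standard Borel spaces. There is $A\in\mathcal C^{d+1}$ with $\psi_L(A)=\Psi(V\mid(Z_i)_{i\in L})$ for all $L\in\mathcal P_d$. If the $Z_i$ are independent, $A$ can be chosen with independent covariates.*

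**Proof.** After a Borel embedding, $Z_i$ is real, with distribution function $F_i$. Let $\Theta_1,\dots,\Theta_d$ be i.i.d. uniform and independent of all other variables. Put
$$U_i=(1-\Theta_i)F_i(Z_i-)+\Theta_iF_i(Z_i).$$
Then $U_i$ is uniform and $Z_i=F_i^{\leftarrow}(U_i)$ almost surely [18]. So $(U_i)_{i\in L}$ determines $(Z_i)_{i\in L}$ and is a function of it and of independent noise. Both families therefore give the same conditional law of $V$. Take $A$ to be the distribution function of $(\mathbf U,V)$. ∎

**Lemma 2.** *Let $V$ be uniform, and let $S_J$, $J\in\mathcal P_d$, take values in standard Borel spaces. There is $A\in\mathcal C^{d+1}$ with $\psi_L(A)=\Psi(V\mid(S_J)_{J\subseteq L})$ for all $L\in\mathcal P_d$.*

**Proof.** We may assume $S_J\in[0,1)$. For each $J$, choose shares $(R_{J,i})_{i\in J}$ as follows. All but one are new independent uniform variables, and the last makes their sum equal to $S_J$ modulo $1$. Given $V$ and all $S_J$, the families of shares for different $J$ are independent, and every proper subfamily of $(R_{J,i})_{i\in J}$ is i.i.d. uniform.

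Put $Z_i=(R_{J,i})_{J\ni i}$. Then $(Z_i)_{i\in L}$ determines $(S_J)_{J\subseteq L}$. Moreover, its conditional law given $V$ and all $S_J$ depends only on $(S_J)_{J\subseteq L}$. Both families thus give the same conditional law of $V$, and Lemma 1 applies. ∎

We use the following special case twice. Given pairs $(Z_1^J,Z_2^J)$, $J\in\mathcal P_d$, take $S_J=(Z_1^J,(Z_2^{J'})_{J'\subsetneq J})$. Lemma 2 yields a copula $A$ with
$$\psi_L(A)=\Psi\big(V\mid(Z_1^J)_{J\subseteq L},\,(Z_2^J)_{J\subsetneq L}\big),\qquad L\in\mathcal P_d.\tag{7}$$

**Proof of Theorem 1.** (i) For $\sigma$-fields $\mathcal F\subseteq\mathcal F'$, put $e_t=P(V\le t\mid\mathcal F')-P(V\le t\mid\mathcal F)$. By orthogonality, the difference of the two associated copulas at $(s,t)$ is $E(e_se_t)$, which is a psd kernel. The trivial $\sigma$-field gives $\Pi$, and $\sigma(\mathbf U,V)$ gives $M$. This proves (i).

For Remark 1.2, let $s<t$ and $q=P(s<V\le t\mid\mathcal F')\in\mathbb I$. Then
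$$-E(e_se_t)\le\tfrac14E\big((e_t-e_s)^2\big)\le\tfrac14\operatorname{var}(q)\le\tfrac1{16}.$$

(ii) Choose $N$ and $\delta\in(0,1)$ with $\delta+2/N\le\varepsilon$. Write $C=\Psi(V\mid Z)$, and let $u_i$ be $N$ times the conditional probability of the $i$-th cell given $Z$. The checkerboard approximation of $C$ is within $2/N$ of $C$ and has density matrix $E(\mathbf u\mathbf u^\top)$. Define $\mathbf u'$ from $C'$ in the same way, and put
$$D=E(\mathbf u'\mathbf u'^\top)-E(\mathbf u\mathbf u^\top).$$
This is $N^2$ times the matrix of rectangular increments of $C'-C$. Hence $D$ is psd, and $\mathbf 1^\top D\mathbf 1=0$. So $D=\sum_{j=1}^N\mathbf h_j\mathbf h_j^\top$ with $\mathbf 1^\top\mathbf h_j=0$ for all $j$.

Put $a^2=(1-\delta)N/(\delta m)$, with $m$ so large that all vectors $\mathbf 1\pm a\mathbf h_j$ are nonnegative. For $0\le k<m$ we define a cell model. The covariate $Z_2=(j,\sigma)$ is uniform on $\{1,\dots,N\}\times\{-1,1\}$. The covariate $Z_1$ consists of $\mathbf u$, $\mathbf u'$ and an independent label, which selects
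$$
\mathbf w=\begin{cases}\mathbf 1+a\sigma\mathbf h_j&\text{with probability }\delta,\\ \mathbf u&\text{with probability }(1-\delta)(1-k/m),\\ \mathbf u'&\text{with probability }(1-\delta)k/m.\end{cases}
$$
In this model
$$\bar c=c_k:=\delta\,\mathbf 1\mathbf 1^\top+(1-\delta)\Big(E(\mathbf u\mathbf u^\top)+\frac kmD\Big),\qquad c=c_k+\frac{\delta a^2}ND=c_{k+1}.$$
The checkerboard copulas $C_k$ with density matrices $c_k$ have the required properties. ∎

**Proof of Theorem 2.** Write $C=\Psi(V\mid Z)$, and let $\Theta$ be uniform and independent of $(Z,V)$. Put $S_J=(\Theta,Z)$ if $\Theta\le F(J)$, and $S_J=(\Theta,*)$ otherwise, where $*$ is a dummy symbol. Since $F$ is increasing, $S_L$ determines $S_J$ for all $J\subseteq L$. Moreover, $\Psi(V\mid S_L)=F(L)C+(1-F(L))\Pi$. Apply Lemma 2. ∎

**Proof of Theorem 3.** Assume (a), and let $C=\Psi(V\mid Z_2)$. Choose $Z_1$ independent of $(Z_2,V)$. Then $\psi_1(A)=\Pi$ and $\psi(A)=C$, which gives (b).

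Assume (b). After scaling, the function $g$ in (c) is $1$-Lipschitz. Choosing between the conditional distribution functions $v\pm g(v)$ by a fair coin shows that $\Pi+g\otimes g\in\mathcal R$. This gives (c).

Assume (c), and let $C\preceq C'$. The kernel $C'-C$ is continuous and psd, and it vanishes on the boundary of $\mathbb I^2$. Its bilinear interpolant on a regular grid is therefore a finite sum $\sum_jg_j\otimes g_j$, with piecewise linear $g_j$ vanishing at $0$ and $1$. The interpolants converge uniformly, so $\kappa_\nu(C')\ge\kappa_\nu(C)$. Theorem 1(i) gives (a). ∎

**Proof of Theorem 4.** (i) Let $\Pi\preceq C\preceq C'$, and put $K=C-\Pi$ and $D=C'-C$. For even $p$, each product $K^jD^{p-j}$ is a continuous psd kernel and so has nonnegative integral. Expanding $(K+D)^p$ proves (1). For $p=\infty$, the supremum of the absolute value of a psd kernel equals its supremum on the diagonal, so $\Delta_\infty(C)\le\Delta_\infty(C')$.

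By Theorem 1(i), all profiles are increasing and bounded by $\Delta_p(M)$. Theorem 2 with $C=M$ realizes every such function.

(ii) We first show that $|\bar B|_p/|B|_p$ is unbounded over tent models with $B\ne0$. For $p<2$ this is Example 2.

Let $p>2$. As $p$ is not even, $\varphi(x)=\operatorname{sgn}(x)|x|^{p-1}$ is not a power series on $\mathbb R$. By the Schoenberg–Rudin theorem, there are a psd matrix $\Gamma$ and a vector $\mathbf h$ with $\sum_{i,j}\varphi(\Gamma_{ij})h_ih_j<0$. Differentiating at $t=0$ shows that
$$0<|\Gamma+t\mathbf h\mathbf h^\top|_p<|\Gamma|_p\qquad\text{for some }t>0.$$
Let $Z_1$ be $\Gamma^{1/2}$ times a vector of independent fair signs, and let $Z_2=\pm\sqrt t\,\mathbf h$ with another fair sign. A small multiple $\mathbf W$ of $Z_1+Z_2$ defines a tent model with $|\bar B|_p>|B|_p>0$. The tensor product of $k$ independent copies of $\mathbf W$ defines a tent model with matrices $B^{\otimes k}$ and $\bar B^{\otimes k}$. This raises the ratio to the power $k$.

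Now normalize $\max F=1$, and fix a tent model with
$$\rho:=\frac{|B|_p^p}{|\bar B|_p^p}\le2^{-d}\min F^p.$$
Define recursively $b_L=F(L)^p-\rho\sum_{J\subsetneq L}b_J$, where $J$ ranges over $\mathcal P_d$. By induction on $|L|$, all $b_L$ lie in $\mathbb I$.

Take independent copies $(Z_1^J,Z_2^J,\mathbf W^J)$ of the model. Define $V$ by (2), using the concatenation of the vectors $b_J^{1/(2p)}\mathbf W^J$, and take $A$ from (7). Under the conditioning in (7), the conditional expectation of $\mathbf W^J$ is
$$\mathbf W^J\ \text{ if }J\subsetneq L,\qquad\bar{\mathbf W}^L\ \text{ if }J=L,\qquad\mathbf 0\ \text{ otherwise}.$$
These vectors are independent and centred, so their joint second moment matrix is block diagonal. As in (3), $\Delta_p(\psi_L(A))^p$ is a positive constant, not depending on $L$, times
$$b_L|\bar B|_p^p+\sum_{J\subsetneq L}b_J|B|_p^p=|\bar B|_p^p\,F(L)^p.\qquad∎$$

**Proof of Theorem 5.** Optimality of the exponent follows from (4), since $\frac52\big/\big(2+\frac1p\big)=\frac{5p}{4p+2}$.

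For the inequality, put
$$K=\psi_L(A)-\Pi,\qquad K'=\psi_{L'}(A)-\Pi,\qquad\varepsilon=\|K'\|_p,\qquad\theta=\int_{\mathbb I}K'(t,t)\,\mathrm dt .$$
The kernels $K$ and $K'-K$ are psd. If $\varepsilon=0$, both vanish, so assume $\varepsilon>0$.

*Step 1: $\|K\|_p\le\varepsilon^{p/2}\theta^{1-p/2}$.* For $\eta>0$, put $q(t)=K'(t,t)+\eta$ and $\omega=q^{p/2-1}$. The kernel $K'^2-K^2=(K'-K)(K'+K)$ is psd, and $|K'(s,t)|^2\le q(s)q(t)$. Hence
$$\int K^2\,\omega\otimes\omega\,\mathrm d\lambda^2\le\int K'^2\,\omega\otimes\omega\,\mathrm d\lambda^2\le\int|K'|^p\,\mathrm d\lambda^2=\varepsilon^p .$$
Hölder's inequality with exponents $2/p$ and $2/(2-p)$, followed by Jensen's inequality, gives
$$\int|K|^p\,\mathrm d\lambda^2\le\varepsilon^{p^2/2}\Big(\int_{\mathbb I}q^{p/2}\Big)^{2-p}\le\varepsilon^{p^2/2}(\theta+\eta)^{p(2-p)/2}.$$
Let $\eta\to0$ and take $p$-th roots.

*Step 2: $\theta\le9\,\varepsilon^{2p/(2p+1)}$.* Put $g(t)=P(V\le t\mid(U_i)_{i\in L'})-t$ on $\mathbb I$ and $g=0$ elsewhere. Then $K'=E(g\otimes g)$, and $t\mapsto g(t)+t$ is increasing on $\mathbb R$. For $h>0$, let $\bar g(t)=h^{-1}\int_t^{t+h}g$. Monotonicity gives
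$$\bar g(t-h)-\frac h2\le g(t)\le\bar g(t)+\frac h2,$$
and therefore $g(t)^2\le2\bar g(t)^2+2\bar g(t-h)^2+h^2/2$.

The strip $\{|s-t|<h\}$ in $\mathbb I^2$ has area at most $2h$. By Fubini's theorem and Hölder's inequality,
$$E\int_{\mathbb R}\bar g^2=h^{-2}\int_{\mathbb I^2}(h-|s-t|)_+\,K'(s,t)\,\mathrm d\lambda^2\le h^{-1}(2h)^{1-1/p}\varepsilon\le2h^{-1/p}\varepsilon .$$
Thus $\theta\le8h^{-1/p}\varepsilon+h^2/2$. Take $h=\varepsilon^{p/(2p+1)}$.

The two steps give the assertion, because $9^{1-p/2}\le3$ and
$$\frac p2+\Big(1-\frac p2\Big)\frac{2p}{2p+1}=\frac{5p}{4p+2}.\qquad∎$$

**Proof of Theorem 6.** Assume (5), and let $\Pi\preceq C\preceq C'$. Let $c,c'$ be the density matrices of the checkerboard approximations of $C,C'$ with a common resolution. The matrices $c-\mathbf 1\mathbf 1^\top$ and $c'-c$ are psd. Schur's theorem and the binomial formula give
$$\sum_{i,j}(c'_{ij}-1)^k\ge\sum_{i,j}(c_{ij}-1)^k,\qquad k\ge1,$$
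and both sides vanish for $k=1$. The series in (5) has infinite radius of convergence, so we may multiply by $a_k$ and sum over $k$. Passing to the limit along dyadic resolutions yields $D_f(C)\le D_f(C')$. Hence $D_f$ has IG.

Conversely, suppose that $D_f(\psi_1(A))\le D_f(\psi(A))$ for every cell model. We derive (5).

*Step 1: a first-order condition.* Let $\mathbf u\in(0,\infty)^n$ be a random vector with finitely many values and mean $\mathbf 1$. Suppose that $f$ is differentiable at all the numbers $E(u_iu_j)$. We claim that
$$\sum_{i,j}f'\big(E(u_iu_j)\big)h_ih_j\ge0\qquad\text{whenever }\sum_ih_i=0.\tag{8}$$
Extend $\mathbf u$ to $N$ coordinates by giving each new coordinate the value $(N-\sum_{i\le n}u_i)/(N-n)$. For large $N$ this value is positive, and it has mean $1$. Extend $\mathbf h$ by zeros.

Let $Z_1=\mathbf u$, and let $Z_2$ be a fair sign. For small $t>0$, the vector $\mathbf w=\mathbf u+\sqrt t\,Z_2\mathbf h$ defines a cell model with $\bar c=E(\mathbf u\mathbf u^\top)$ and $c=\bar c+t\mathbf h\mathbf h^\top$. By assumption,
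$$\sum_{i,j\le n}\big(f(\bar c_{ij}+th_ih_j)-f(\bar c_{ij})\big)\ge0 .$$
Dividing by $t$ and letting $t\downarrow0$ proves (8).

*Step 2: $f$ is real analytic.* Let $\Gamma$ be psd and $r>0$. Let $\mathbf G$ be a centred Gaussian vector with covariance matrix $\Gamma+r\mathbf 1\mathbf 1^\top$, and put $u_i=\exp(G_i-\frac12\operatorname{var}G_i)$. Then $Eu_i=1$ and $E(u_iu_j)=\exp(\Gamma_{ij}+r)$.

In finite dimensions, the mean of an integrable random vector is a finite convex combination of its values. Applied to $(\mathbf u,\mathbf u\mathbf u^\top)$, this gives a positive vector with finitely many values and the same first and second moments. A convex function is differentiable outside a countable set, so (8) applies for all but countably many $r$.

Put $\varphi(x)=f'_+(e^x)$, where $f'_+$ is the right derivative. This function is right-continuous. Letting $r\downarrow0$ outside the exceptional set, we obtain
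$$\sum_{i,j}\big(\varphi(\Gamma_{ij})-\varphi(0)\big)h_ih_j\ge0\qquad\text{whenever }\sum_ih_i=0 .$$
The restriction on $\mathbf h$ can be removed: border $\Gamma$ with a zero row and column, and append the coordinate $-\sum_ih_i$ to $\mathbf h$. By the Schoenberg–Rudin theorem, $\varphi-\varphi(0)$ is an everywhere convergent power series. Hence $f'_+$, and with it $f$, is real analytic on $(0,\infty)$.

*Step 3: the coefficients.* Write $f'(1+x)=\sum_{k\ge0}b_kx^k$ near $0$, and fix $k\ge1$. For $i=0,\dots,k$, let $h_i=(-1)^{k-i}\binom ki$ and $u_i=1+\sigma\sqrt t\,i$, where $\sigma$ is a fair sign and $t>0$ is small. The sum $\sum_ih_i\,i^l$ equals $0$ for $0\le l<k$ and $k!$ for $l=k$. So (8) gives
$$0\le\sum_{i,j}f'(1+tij)\,h_ih_j=b_k(k!)^2t^k+O(t^{k+1}),$$
and therefore $b_k\ge0$.

By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence is singular at the positive end of its interval of convergence. Step 2 excludes this for $\sum_{k\ge1}b_kx^k$. The series thus converges everywhere, and by the identity theorem $f'(1+x)=\sum_{k\ge0}b_kx^k$ for all $x>-1$. Integration gives (5). ∎

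**Proof of Theorem 7.** We use two operations on cell models.

- The *product* of independent models uses the tensor product of their vectors $\mathbf w$. Its matrices $c$ and $\bar c$ are the tensor products of those of the factors, so the values of $I_\alpha$ add.
- *Dilution* by $\delta\in\mathbb I$ replaces $\mathbf w$ by $\mathbf 1$ with probability $1-\delta$, using an independent coin that is appended to $Z_1$. It replaces $c$ by $1-\delta+\delta c$, and likewise for $\bar c$.

For a checkerboard copula $C$, the map $\delta\mapsto I_\alpha(\delta C+(1-\delta)\Pi)$ is continuous and vanishes at $0$. It is also increasing, because for convex $f$ the map $\delta\mapsto\int f(1-\delta+\delta c)\,\mathrm d\lambda^2$ is convex and minimal at $0$.

(i) The function $f(x)=x^\alpha-1$ satisfies (5), and $I_\alpha=\log(1+D_f)/(\alpha-1)$. So $I_\alpha$ has IG.

Let $F:\mathcal P_d\to[0,\infty)$ be increasing, and choose $N$ with $\log N\ge\max F$. Let $C=\Psi(V\mid\lceil NV\rceil)$, so that $I_\alpha(C)=\log N$. Let $\delta(L)$ be the least $\delta$ with $I_\alpha(\delta C+(1-\delta)\Pi)=F(L)$. Then $L\mapsto\delta(L)$ is increasing, and Theorem 2 applies.

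(ii) First let $\alpha<2$, and take the product of $n$ copies of Example 3. Let $S\subseteq\mathbb I^2$ be the event that the two vectors are orthogonal in at least $5n/8$ of the factors. For all large $m$, the probability of orthogonality in one factor is at least $0.7$ under $\psi_1(A)$ and at most $0.55$ under $\Pi$. Given $\eta>0$, Chebyshev's inequality therefore provides an $n$ such that
$$\mu_{\psi_1(A)}(S)\ge1-\eta,\qquad\lambda^2(S)\le\eta\qquad\text{for all large }m.$$
Put $\alpha_0=\min\{\alpha,\frac12\}$. Hölder's inequality on $S$ and on its complement gives
$$\int\bar c^{\,\alpha_0}\,\mathrm d\lambda^2\le\eta^{1-\alpha_0}+\eta^{\alpha_0}.$$
For small $\eta$ we obtain $I_\alpha(\psi_1(A))\ge I_{\alpha_0}(\psi_1(A))\ge1/\varepsilon$. Now keep $n$ fixed, choose $\beta\in(\max\{\alpha,1\},2)$, and let $m\to\infty$. By (6) and additivity, $I_\alpha(\psi(A))\le I_\beta(\psi(A))\to0$.

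Next let $\alpha>2$ be a non-integer. Then $x^\alpha-1$ violates (5), since $\binom\alpha k<0$ for $k=\lfloor\alpha\rfloor+2$. Theorem 6 gives a cell model with $\|\bar c\|_\alpha>\|c\|_\alpha\ge1$, where the norms are those of $L^\alpha(\lambda^2)$.

For $\eta\in(0,1)$, take the product of $n$ copies and dilute it by $\delta=\eta\|c\|_\alpha^{-n}$. The density of $\psi(A)$ then has norm at most $1+\eta$. The density of $\psi_1(A)$ has norm at least $\eta(\|\bar c\|_\alpha/\|c\|_\alpha)^n$. Since $I_\alpha$ is $\alpha/(\alpha-1)$ times the logarithm of this norm, it suffices to choose $\eta$ small and then $n$ large.

(iii) Choose $\varepsilon>0$ with $2^d\varepsilon\le\min F$ and $1/\varepsilon\ge\max F$, and take a model from (ii). Let $x(\delta)$ and $y(\delta)$ be the values of $I_\alpha(\psi_1(A))$ and $I_\alpha(\psi(A))$ after dilution by $\delta$. Then $x$ is continuous, $x(0)=0$, $x(1)\ge\max F$, and $0\le y\le\varepsilon$. By induction on $|L|$ and the intermediate value theorem, there are $\delta_L\in\mathbb I$ with
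$$x(\delta_L)=F(L)-\sum_{J\subsetneq L}y(\delta_J),\qquad L\in\mathcal P_d,$$
because the right-hand side always lies in $[0,\max F]$.

For each $J\in\mathcal P_d$, take an independent copy $(Z_1^J,Z_2^J,\mathbf w^J)$ of the model diluted by $\delta_J$. Let $V$ have conditional cell densities $\bigotimes_J\mathbf w^J$, and take $A$ from (7). Under the conditioning in (7), the conditional expectation of this tensor product has the factors
$$\mathbf w^J\ \text{ if }J\subsetneq L,\qquad\bar{\mathbf w}^L\ \text{ if }J=L,\qquad\mathbf 1\ \text{ otherwise}.$$
These factors are independent, so additivity gives
$$I_\alpha(\psi_L(A))=x(\delta_L)+\sum_{J\subsetneq L}y(\delta_J)=F(L)\qquad\text{for all }L\in\mathcal P_d.\qquad∎$$
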